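\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\Sy}{\mathcal S}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathcal R}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Dr}{\mathsf D}
\newcommand{\Va}{\mathsf V}
\newcommand{\Ba}{\mathsf B}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\lap}{\lessapprox}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{Fitting a three-manifold of large reach to intrinsic distances}
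\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a closed smooth Riemannian manifold of dimension three, with sectional curvature between $-1$ and $1$ and injectivity radius at least $1$. We look for an embedding of $M$ in a Euclidean space of unrestricted dimension that preserves intrinsic distances up to a factor $1\pm\Delta$ and whose image has the largest possible reach. We prove that, in the worst case over $M$, this reach is $(\log(1/\Delta))^{-3/10+o(1)}$ as $\Delta\to0$. The exponent comes from the geometry of nonnegative quartic forms in three variables. The embedding is obtained from an iteration of Nash's type, steered by a duality argument. We do not give an efficient algorithm for finding it.
\end{abstract}

\tableofcontents

\section{Introduction}

Manifold learning uses two notions of a well-behaved manifold. When the data are vectors, one asks for a submanifold of Euclidean space with large reach. When the data are distances, one asks for an abstract Riemannian manifold with bounded curvature and injectivity radius bounded below. Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} showed that noisy samples from a $d$-manifold of reach $\tau$ can be fitted by a manifold of reach $c\tau/d^6$, provided the noise is small. This reach does not deteriorate as the fit becomes more accurate. For distance data, abstract manifolds of bounded geometry are constructed in \cite{FIKLN,FILN2}.

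Passing from the second notion to the first is a quantitative form of Nash's embedding problem, which \cite{FILN} explicitly leaves aside. The question is the following. Suppose that a submanifold of Euclidean space must reproduce the intrinsic distances of a manifold of bounded geometry with accuracy $\Delta$. How large can its reach be?

We answer this, up to $o(1)$ in the exponent, in dimension three. This is the dimension of the space of orientations in the Cryo-EM example that motivates \cite{FILN}.

\subsection{A note on constants}
We write $c,C$ for positive constants that may change from line to line, and $X\asymp Y$ for $cY\le X\le CY$. From Section~\ref{sec:follow} on, $n$ is a large integer counting scales, and
\[
t=n^{-1/5}.
\]
There $X\lap Y$ means $X\le Cn^{\eps}Y$. A statement containing $\lap$ is asserted for each fixed $\eps>0$, and its objects and constants may depend on $\eps$. No constant depends on $n$ or on the manifold.

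\subsection{Model}
Let $\G$ be the class of closed connected smooth Riemannian three-manifolds $(M,g)$ with $|\mathrm{Sec}|\le1$ and injectivity radius at least $1$. For a map $u$ into a Hilbert space, $du^2=(\langle\partial_iu,\partial_ju\rangle)$ is the induced metric. The reach of a closed set is the supremum of the $r$ such that every point within distance $r$ of the set has a unique nearest point in it.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is $c_\eps>0$ with the following property. If $(M,g)\in\G$ and $0<\Delta<1/2$, then for some $N$ there is a smooth embedding $U:M\to\R^N$ such that
\[
(1-\Delta)g\le dU^2\le(1+\Delta)g,\qquad
\reach(U(M))\ge c_\eps\Big(\log\frac1\Delta\Big)^{-3/10-\eps}.
\]
\item[(b)] For every sufficiently small $\Delta>0$ there is a torus $(M,g)\in\G$, of diameter at most $C$, with the following property. If $M_o$ is a closed connected $C^2$ submanifold of any Euclidean space, and $M_o$ with its intrinsic metric is within Gromov--Hausdorff distance $\Delta$ of $(M,g)$, then
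\[
\reach(M_o)\le C\Big(\frac{\log\log(1/\Delta)}{\log(1/\Delta)}\Big)^{3/10}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since the diameter in (b) is bounded, (b) applies to embeddings of distortion $1\pm c\Delta$. Thus the exponent $3/10$ is sharp. In particular, no positive reach is available for exact isometric embeddings of all members of $\G$. The constant in (a) does not depend on the volume or the diameter of $M$. We give no bound on $N$.
\end{remark}

\subsection{A survey of related work}
Nash \cite{Nash} embedded metrics of class $C^k$, $k\ge3$, isometrically in class $C^k$. Jacobowitz \cite{Jac} treated $C^{2,\alpha}$, and K\"all\'en \cite{Kal} obtained embeddings below $C^2$ for rougher metrics. A curvature bound controls the metric in $C^{1,\alpha}$ for all $\alpha<1$ but not in $C^{1,1}$, so these theorems give no bound on the reach. Petrunin \cite{Pet} obtains isometric embeddings with a uniform tubular neighborhood, assuming positive injectivity radius, bounds on all derivatives of the curvature, and uniformly polynomial growth. Kapovitch and Lytchak \cite[Problem 1.10]{KL} ask whether two-sided curvature bounds suffice for a $C^{1,1}$ isometric embedding. Cheng \cite{Cheng} constructs complete manifolds of bounded curvature that have no Euclidean isometric immersion of bounded mean curvature. Nearly isometric maps in manifold learning are studied in \cite{TSL,Verma}. We know of no published sharp relation between distortion and reach under a curvature bound alone.

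The proof of (b) uses nested oscillations along which a convex quantity is forced to grow. This idea is due to Burago and Kleiner \cite{BK} and McMullen \cite{McM}, for the Jacobian equation, and Tak\'a\v c \cite{Tak} extended it to sums of Jacobians. The proof of (a) uses Nash's normal perturbations and twists. Control of the quartic form defined by the second derivatives appears in Gromov's work on immersions with prescribed curvature \cite{Gro}. The link between null Lagrangians and sums of squares goes back to Terpstra \cite{Ter}. The decomposition into plates in Section~\ref{sec:one} is the usual one for the cone multiplier.

\subsection{Overview of the sections}
\begin{enumerate}
\item Section~\ref{sec:pre} splits the Gram matrix of the second derivatives of a map into a curvature part, which the metric determines, and a quartic part $q$. The problem is to keep $q$ small across about $\log(1/\Delta)$ scales.
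\item Section~\ref{sec:lower} proves (b). It uses two nonnegative quartics that differ by $O(\theta^3)$ and have their zeros in a disc of radius $O(\theta)$. If the second derivatives are at most $L$ and $\theta^3L^2$ is small, alternating between these quartics forces a unit gain in $q$ every $\theta^{-2}$ scales. A contradiction follows after about $L^2\theta^{-2}\asymp L^{10/3}$ scales.
\item The problem dual to (a) involves a random nonnegative quartic that moves almost like a martingale. Section~\ref{sec:follow} shows that an approximate sum of squares representation can follow it with total movement $\lap t^{-3}$.
\item Section~\ref{sec:one} converts such a representation into a correction at one scale, with error $\lap t^2$. Section~\ref{sec:dual} combines $n$ scales. The balance $nt^2=t^{-3}$ gives $|q|\lap n^{3/5}$.
\item Section~\ref{sec:out} builds the embedding and proves (a).
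\end{enumerate}

\section{Geometric preliminaries}\label{sec:pre}

Let $\Sy$ be the space of symmetric $3\times3$ matrices. We write $\xi\xi=\xi\otimes\xi$, $a\odot b=\frac12(a\otimes b+b\otimes a)$, and $a\wedge b$ for the vector product. Let $A\times A'$ be the symmetric bilinear map on $\Sy$ with $A\times A=\cof A$. The expression $\langle S,A\times A'\rangle$ is symmetric in its three arguments, and
\[
aa\times bb=\tfrac12(a\wedge b)(a\wedge b),\qquad \xi\xi\times(\xi\odot w)=0 .
\]
The map $A\mapsto\xi\xi\times A$ is onto $\{r\in\Sy:r\xi=0\}$. For a unit vector $\xi$, the number $|S|_\xi:=|S\times\xi\xi|$ is half the norm of the restriction of $S$ to $\xi^\perp$. Hence
\begin{equation}\label{perp}
|a\odot b|_\xi\asymp|\xi\wedge a|\,|\xi\wedge b|,\qquad
S=\xi\odot w+O(|S|_\xi)\ \text{ for some }w .
\end{equation}

We identify quartic forms on $\R^3$ with symmetric $4$-tensors. Let $\CC$ be the cone of nonnegative quartics. Its dual cone $\CC^*$ consists of the sums of at most $15$ tensors $\xi^{\otimes4}$. Every quadratic form on $\Sy$ can be written uniquely as
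\[
[P,S](A)=\langle P,A\otimes A\rangle+\langle S,\cof A\rangle,
\]
with $P$ a quartic and $S\in\Sy$. Note that $[P,S](\xi\xi)=P(\xi)$. We use the same symbol for a quadratic form and its polarization.

Hilbert's theorem \cite{Hil} says that every $P\in\CC$ is a sum of squares of quadratic forms. Equivalently, $[P,S]\ge0$ for some $S$. For any such $S$, integration over the sphere and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
|S|\le C|P|,\qquad |[P,S](\xi\xi,\cdot)|\le C\sqrt{|P|\,P(\xi)} .
\end{equation}

For a field $h:\R^3\to\Sy$ put
\[
\RR h=-(\nabla\otimes\nabla)\times h,\qquad \QQ h=-\sym\nabla^2h,
\]
where $\sym$ is full symmetrization. The operator $\langle P,\QQ h\rangle+\langle S,\RR h\rangle$ has symbol $[P,S](\xi\xi,\hat h)$. For a metric $g$ close to $I$, the entries of $\RR g$ are, up to sign, those of the curvature tensor plus $O(|\nabla g|^2)$.

For a smooth map $u$ into a Hilbert space, products of derivatives are understood as inner products. Put $q(u)=\sym\langle\nabla^2u,\nabla^2u\rangle$. Direct differentiation gives the Gauss equation $\RR(du^2)=\cof\nabla^2u$, so
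\begin{equation}\label{gauss}
[P,S](\nabla^2u)=\langle P,q(u)\rangle+\langle S,\RR(du^2)\rangle .
\end{equation}
Thus the Gram matrix of the second derivatives is a linear function of $q(u)$ and $\RR(du^2)$. Both $du^2$ and $q(u)$ add under orthogonal direct sums.

Let $\Theta$ be the map from a Hilbert space to the unit sphere of another one, defined by $\langle\Theta a,\Theta b\rangle=e^{-|a-b|^2/2}$. It is an isometric immersion with bounded derivatives of every order. For real functions $\chi_a$,
\begin{equation}\label{glue}
d\Big(\bigoplus_a\chi_a\Theta(v_a)\Big)^2=\sum_a\chi_a^2\,dv_a^2+\sum_ad\chi_a^2 .
\end{equation}

\begin{lemma}\label{nash}
There are $k$ and $C$ such that, for every smooth $e:\R^3\to\Sy$ with $\|e\|_{C^k}\le1$, there is a smooth Hilbert-valued map $v$ with $dv^2=CI+e$ and $\|v\|_{C^{10}}\le C$.
\end{lemma}
\begin{proof}
A map is free if its first and second derivatives are linearly independent at each point. By Nash's perturbation theorem \cite{Nash,Gro}, on a closed manifold the map $v\mapsto dv^2$ is open in the $C^\infty$ topology at free maps. The map
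\[
v_0(x)=(e^{i\nu\cdot x})_\nu,\qquad \nu\in\{e_i\}\cup\{e_i\pm e_j:i<j\},
\]
is free on $\T^3=\R^3/2\pi\mathbb Z^3$, and $dv_0^2=5I$. After scaling, this proves the lemma for periodic $e$. In general take a periodic partition $\sum\chi_a^2=1$ with supports in unit balls. Solve $dv_a^2=CI+e-\sum_bd\chi_b^2$ on the support of $\chi_a$, and use \eqref{glue}.
\end{proof}

We will use the following rescaled form. If $f$ has spectrum in $|\xi|\le2^{l+1}$ and $|f|\le a4^{-l}$, there is a smooth $v$ with
\begin{equation}\label{onescale}
dv^2=Ca4^{-l}I+f,\qquad|\nabla^2v|^2\le Ca .
\end{equation}
Applying this to each scale of a metric separately leads to the exponent $1/2$ in place of $3/10$.

\section{Constructing metrics that force a small reach}\label{sec:lower}

\begin{lemma}\label{pair}
There are positive semidefinite forms $G_+,G_-$ on $\Sy$, a linear form $\ell$ on $\R^3$, and $S\in\Sy$ with $S_{33}>0$, such that
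\begin{equation}\label{diff}
G_+(A)-G_-(A)=A_{33}\,\ell(Ae_3)+\langle S,\cof A\rangle .
\end{equation}
Moreover, each of $G_\pm$ vanishes at $aa$ for three independent vectors $a$ whose third coordinate is $1$.
\end{lemma}
\begin{proof}
The quartic $P_0=x^2y^2+(x^2+2xz+3y^2-3z^2)^2$ has exactly four projective zeros, all nondegenerate:
\[
a_1=(0,1,1),\quad a_2=(0,-1,1),\quad a_3=(1,0,1),\quad a_4=(-3,0,1).
\]
For a small quartic $Y$, the local minimum of $P_0+Y$ near $a_i$ in the plane $z=1$ has value $Y(a_i)+O(|Y|^2)$. At these four points $x^2-x$ takes the values $0,0,0,12$, and $x^2+3x$ takes the values $0,0,4,0$. For small $\eta>0$, the implicit function theorem therefore gives linear forms $\ell_+=\eta x+O(\eta^2)$ and $\ell_-=-3\eta x+O(\eta^2)$ for which
\[
P_\pm=P_0+\eta x^2z^2-z^3\ell_\pm
\]
are nonnegative. The zeros of $P_+$ are within $O(\eta)$ of $a_1,a_2,a_3$, and those of $P_-$ are within $O(\eta)$ of $a_1,a_2,a_4$.

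Choose $G_\pm\ge0$ with $G_\pm(\xi\xi)=P_\pm(\xi)$. Then \eqref{diff} holds with $\ell=\ell_--\ell_+$ and some $S$. If $P_+(a)=P_-(a')=0$, both $G_+$ and $G_-$ vanish on the pair $(aa,a'a')$. Hence
\[
S(a\wedge a',a\wedge a')=-\ell(a)-\ell(a').
\]
These equations cover all six pairs $\{a_i,a_j\}$. To first order they say that the quadratic form $S/\eta$ takes the values $0,-8,4,4,-12,-12$ at
\[
(2,0,0),\ (0,4,0),\ (1,1,-1),\ (1,-1,-1),\ (1,-3,3),\ (1,3,3).
\]
This linear system is nonsingular, and it gives $S_{33}=\eta/2+O(\eta^2)$.
\end{proof}

\begin{proposition}\label{bad}
For every large $L$ there is a smooth $h:\R^3\to\Sy$, supported in the unit ball, with $\|h\|_{C^1}\le1/L$ and $|\RR h|\le C$, such that no smooth Hilbert-valued map $u$ on the ball of radius $2$ satisfies both
\[
|\nabla^2u|\le L\qquad\text{and}\qquad|du^2-I-h|\le\exp(-CL^{10/3}\log L).
\]
\end{proposition}
\begin{proof}
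Choose $\theta\asymp L^{-2/3}$ so that $1/\theta$ is an integer and $\theta^3L^2$ is a sufficiently small constant. Put $D=\mathrm{diag}(1,1,\theta)$, $D'=\mathrm{diag}(\theta,\theta,1)$ and $G^\theta_\pm(A)=G_\pm(DAD)$. By \eqref{diff},
\begin{equation}\label{switch}
G_+^\theta(A)-G_-^\theta(A)=\langle D'SD',\cof A\rangle+O(\theta^3|A|^2).
\end{equation}
Fix a sign, and let $a_1,a_2,a_3$ be the three vectors that Lemma~\ref{pair} gives for it. Expanding in the dual basis, write $e_3e_3=\sum r_i^0$ with $r_i^0\in\Sy$ and $r_i^0a_i=0$. Then $\xi_i=D'a_i$ and $r_i=Dr_i^0D$ satisfy
\[
G^\theta_\pm(\xi_i\xi_i)=0,\qquad r_i\xi_i=0,\qquad|r_i|\le C,\qquad\textstyle\sum r_i=\theta^2e_3e_3 .
\]
A \emph{round} consists of $\theta^{-2}$ repetitions of the three steps $(G_-^\theta,\xi_i,r_i)$ for the minus sign, followed by $\theta^{-2}$ repetitions of the three steps $(G^\theta_+,\xi_i,-r_i)$ for the plus sign. Perform $C_2L^2$ rounds, with $C_2$ large, and relabel the steps as $(G_j,\xi_j,r_j)$, $1\le j\le J$. Here $J\asymp L^{10/3}$. The sums $R_j=\sum_{i\le j}r_i$ are bounded. They equal $e_3e_3$ in the middle of a round and $0$ at its end.

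\emph{The metric.} Take smooth $1$-periodic functions $\psi,\chi,\Phi$ as follows: $\psi\ge0$ has mean $1$; $0\le\chi\le1$ and $\chi=1$ near the support of $\psi$; and $\Phi''=1$ on the support of $\chi$. Take a smooth probability density $w_0$, and a cutoff $0\le\chi_0\le1$ in the unit ball that equals $1$ near the support of $w_0$. Put $B=L^6$ and $\la_j=B^{2j}$, and choose bounded $\gamma_j\in\Sy$ with $-\xi_j\xi_j\times\gamma_j=r_j$. Define
\[
\psi_j=\psi(\la_j\xi_j\cdot x),\qquad w_j=w_{j-1}\psi_j,\qquad \chi_j=\chi_{j-1}\,\chi(\la_j\xi_j\cdot x),
\]
\[
h=\sum_{j=1}^J\la_j^{-2}\chi_{j-1}\,\Phi(\la_j\xi_j\cdot x)\,\gamma_j .
\]
For $k\le2$, induction gives $|\nabla^k\chi_j|\le C\la_j^k$, $\|\nabla^kw_j\|_{L^1}\le C\la_j^k$ and $\int w_j=1+O(j/B)$. Hence $\|h\|_{C^1}\le1/L$ and
\[
\RR h=\sum_j\chi_{j-1}\Phi''(\la_j\xi_j\cdot x)\,r_j+O(J/B).
\]
At each point the numbers $\chi_j$ decrease, and $\Phi''=1$ in all nonzero terms except possibly the last. Summation by parts gives $|\RR h|\le C$. The same bound holds for the sum $h_{\le j}$ of the first $j$ terms, and $\RR h_{\le j}=R_j$ on the support of $w_j$.

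\emph{One step.} Suppose that $u$ exists. Let $\varphi_j$ be a standard even mollifier of width $\ell_j=B^{-2j-1}$, and put $u_j=u*\varphi_j$. We claim that
\begin{equation}\label{step}
\int w_jG_j(\nabla^2u_j)\ge\int w_{j-1}G_j(\nabla^2u_{j-1})-CL^2/B .
\end{equation}
Write $G_j=|\Q|^2$ with $\Q$ linear, and put $F=\Q(\nabla^2u_j)$. Since $\Q(\xi_j\xi_j)=0$, the function $F$ is a combination of derivatives of $\nabla u_j$ in directions orthogonal to $\xi_j$.

In the integral $((\psi_j-1)F)*\varphi_{j-1}(x)$, replace $\nabla u_j$ by $\nabla u_j-\nabla u_j(x)$ and move these derivatives onto the mollifier. They do not act on $\psi_j$. Then integrate by parts once more, using the bounded primitive of $\psi-1$. The result is $O(L/(\la_j\ell_{j-1}))=O(L/B)$. Consequently
\[
(\psi_jF)*\varphi_{j-1}=\Q(\nabla^2u_{j-1})+O(L/B).
\]
Since $\psi_j*\varphi_{j-1}=1+O(1/B)$, the Cauchy--Schwarz inequality gives
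\[
G_j(\nabla^2u_{j-1})\le(\psi_j|F|^2)*\varphi_{j-1}+CL^2/B.
\]
Integrating against $w_{j-1}$ and using $\ell_{j-1}\|\nabla w_{j-1}\|_{L^1}\le C/B$ proves \eqref{step}.

\emph{One round.} We have $|du_j^2-(du^2)*\varphi_j|\le CL^2\ell_j^2$ and $|h-h_{\le j}|\le C\la_{j+1}^{-2}$. Also $|du^2-I-h|\le B^{-4J-1}$, if the constant in the statement is large. The Gauss equation and two integrations by parts now give
\[
\int w_j\cof\nabla^2u_j=R_j+O(J/B).
\]
By \eqref{switch}, changing from $G_-^\theta$ to $G_+^\theta$ in the middle of a round increases $\int w_jG(\nabla^2u_j)$ by at least $\frac34S_{33}$. Changing back at the end decreases it by at most $\frac14S_{33}$. The losses in \eqref{step} total $O(JL^2/B)=o(1)$. So the final value is at least $\frac12S_{33}C_2L^2-1$. For large $C_2$ this contradicts $|\nabla^2u|\le L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Take $L=c(\log(1/\Delta)/\log\log(1/\Delta))^{3/10}$ and $g=I+h$ on $\T^3$. The curvature is bounded, and the injectivity radius is bounded below by \cite{CGT}. A fixed dilation puts this torus in $\G$, and we ignore it.

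Suppose that $M_o$ is as in (b) and has reach at least $1/L'$, with $1\le L'\le L$. There is a Borel map $U:\T^3\to M_o$ that changes intrinsic distances by at most $C\Delta$. Shortest paths in $M_o$ have curvature at most $L'$, so a path of length $d$ has a chord of length at least $d-L'^2d^3$. Put $\rho=\Delta^{1/3}$. Then
\[
|U(x)-U(y)|=d_g(x,y)+O(L'^2\rho^3)\qquad\text{for }|x-y|\le 3\rho .
\]
For $|z|\le\rho$, apply the parallelogram law to the images of $x+z$, $x-z$ and their $g$-midpoint, which is within $C\rho^2$ of $x$. This gives
\[
|U(x+z)+U(x-z)-2U(x)|\le CL'\rho^2.
\]
Let $u$ be the convolution of $U$ with an even mollifier of width $\rho$. Then $|u-U|\le CL'\rho^2$ and $|\nabla^2u|\le CL'$. Comparing chords of length $\rho$ gives $|du^2-g|\le CL'\rho$. By Proposition~\ref{bad} and the choice of $L$, we must have $CL'>L$.
\end{proof}

\section{Following a random quartic}\label{sec:follow}

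\subsection{Counting moves}
The \emph{drift} and the \emph{variation} of a finite process $X$ adapted to a filtration $(\mathcal F_j)$ are
\[
\Dr(X)=\E\sum_j|\E(X_{j+1}-X_j\mid\mathcal F_j)|,\qquad
\Va(X)=\E\sum_j|X_{j+1}-X_j| .
\]
Let $X$ take values in a convex set of radius $R$, on which $\Phi$ is convex with subgradients $\nabla\Phi$ of norm at most $A$. For stopping times $a_0\le a_1\le\dots$, telescoping gives
\begin{equation}\label{breg}
\E\sum_i\Big(\Phi(X_{a_{i+1}})-\Phi(X_{a_i})-\langle\nabla\Phi(X_{a_i}),X_{a_{i+1}}-X_{a_i}\rangle\Big)\le A(2R+\Dr(X)).
\end{equation}
In particular $\Dr(\Phi(X))\le2A(R+\Dr(X))$. The next lemma, proved in the Appendix, lets us use this for semialgebraic functions. The complexity of such a function is a bound on the number and degrees of the polynomials describing its graph.

\begin{lemma}\label{dc}
Let $f:\R^k\to\R$ be $1$-Lipschitz and semialgebraic, and let $\eps,\eta\in(0,1)$. On the unit ball, $f$ is within $\eta$ of a difference of two convex $C\eta^{-\eps}$-Lipschitz functions. Here $C$ depends only on $k$, $\eps$ and the complexity of $f$.
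\end{lemma}

In this section quartics have norm at most $C$, and $\xi,\zeta$ are unit vectors. For $P\in\CC$ and $0<\rho\le1$, let
\[
G_\rho(P)=[P+\rho^4|\cdot|^4,S_\rho(P)]
\]
be the positive definite form of largest determinant with this quartic part. It exists by Hilbert's theorem. Define the size of a move from $P$ to $P'$ by
\[
m_\rho(P,P')=\big\|G_\rho(P)^{-1/2}G_\rho(P')G_\rho(P)^{-1/2}-I\big\|+\rho^{-2}|P-P'|,
\]
and put
\[
H(P,P')=\sup_\xi\frac{|P'(\xi)-P(\xi)|}{\sqrt{P(\xi)+t^4}} .
\]

\begin{lemma}\label{moves}
Let $(p_j)_{j\le n+4}$ be a process in $\CC$ with $\Dr(p)\le C$. For all increasing stopping times,
\begin{equation}\label{count}
\E\sum_i\min(m_\rho,m_\rho^2)(p_{a_i},p_{a_{i+1}})\le C\rho^{-4}.
\end{equation}
Moreover $\E\sum_{j\le n}H(p_j,p_{j+4})\le C\sqrt n\log n$.
\end{lemma}
\begin{proof}
The function $\Phi(P)=|P|^2-\rho^4\log\det G_\rho(P)$ is convex. By optimality, the functional $G'\mapsto\tr(G_\rho(P)^{-1}G')$ vanishes on all forms $[0,S]$. It is therefore a functional on quartics, and it is a supergradient of $\log\det G_\rho$ at $P$. It is nonnegative on $\CC$ and equals $6$ at $P+\rho^4|\cdot|^4$, so its norm is at most $C\rho^{-4}$.

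The summand in \eqref{breg} is $|P-P'|^2+\rho^4\sum_i(\la_i-1-\log\la_i)$, where the $\la_i$ are the eigenvalues of $G_\rho(P)^{-1}G_\rho(P')$. This proves \eqref{count}.

Since $|P'(\xi)-P(\xi)|\le m_\rho\cdot(P(\xi)+\rho^4)$, we have $H\le C\sum_\rho\rho^2m_\rho$, the sum being over dyadic $\rho\in[t,1]$. Apply \eqref{count} to each residue class modulo $4$, and use Cauchy--Schwarz for the moves of size at most $1$. Each $\rho$ contributes at most $C(\sqrt n+\rho^{-2})\le C\sqrt n$.
\end{proof}

\subsection{Approximate sums of squares}
We relax \eqref{CS} by defining the convex sets
\begin{align*}
V_\rho(P,C)&=\{S:\ |[P,S](\xi\xi,\cdot)|\le C(\sqrt{P(\xi)}+\rho^2)\text{ for all }\xi\},\\
E_\rho(P)&=\{s:\ |s|_\xi\le\sqrt{P(\xi)}+\rho^2\text{ for all }\xi\}.
\end{align*}
Both are bounded, and two elements of $V_\rho(P,C)$ differ by an element of $2CE_\rho(P)$. By \eqref{CS}, $S_\rho(P)\in V_\rho(P,C)$.

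Call $P$ and $P'$ \emph{$\rho$-close} if $P+\rho^4\asymp P'+\rho^4$ on the sphere and $|P-P'|\le C\rho^2$. For such a pair the sets above agree up to constants, at level $\rho$ and at all larger levels. If $m=m_\rho(P,P')\le1/2$, the pair is $\rho$-close. For any pair, $|(G_\rho(P')-G_\rho(P))(\xi\xi,\cdot)|\le Cm(\sqrt{P(\xi)}+\rho^2)$, and therefore
\begin{equation}\label{Slip}
S_\rho(P')-S_\rho(P)\in CmE_\rho(P).
\end{equation}

\begin{lemma}\label{geom}
Let $P\in\CC$, $P(\zeta)=0$ and $0<\rho\le\rho'\le1$. Let $\Ba$ be the ball of radius $\rho'$ in $\Sy$.
\begin{enumerate}
\item[(i)] Either $E_{\rho'}(P)\subset C(E_0(P)+\Ba)$, or $E_{\rho'}(P)\subset\R\zeta\zeta+C\Ba$.
\item[(ii)] If $y\zeta\zeta\in C(E_{\rho'}(P)+\Ba)$, then $|y|\,|\xi\wedge\zeta|\le C(\rho'+P(\xi)^{1/4})$ for all $\xi$.
\item[(iii)] If $y$ is as in (ii), $P'\in\CC$ has a zero, and $|P-P'|\le|y|\rho^4/\rho'$, then $P$ and $P'$ are $\rho$-close.
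\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{perp}, each $s\in E_{\rho'}(P)$ equals $\zeta\odot w+O(\rho'^2)$, where $|w|\le C$ and
\begin{equation}\label{prod}
F(\xi):=|\xi\wedge\zeta|\,|\xi\wedge w|\le C(\sqrt{P(\xi)}+\rho'^2).
\end{equation}

(i) Put $b=|\zeta\wedge w|$, and fix constants $C_4\gg C_3\gg1$. If $b\le C_4\rho'$, then $s\in\R\zeta\zeta+C\Ba$. Otherwise put $\zeta_1=\zeta$, $\zeta_2=w/|w|$ and $r=C_3\rho'^2/b$, so that $r\ll b$. Let $D_i$ be the projective disc of radius $r$ about $\zeta_i$. Since $F(\xi)\ge cb\min_i|\xi\wedge\zeta_i|$, \eqref{prod} gives $\sqrt P\ge cF$ outside these discs.

Let $\zeta_i'$ minimize $P$ on $D_i$, and let $\xi\in D_i$. Along the great circle through $\zeta_i'$ and $\xi$, the function $\sqrt P$ is the norm of a vector function with bounded second derivative. Extrapolate this function linearly to distance $4r$ from $\zeta_i'$, where $\sqrt P\ge cbr$. We get
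\[
cbr\le\frac{Cr\sqrt{P(\xi)}}{|\xi\wedge\zeta_i'|}+Cr^2 .
\]
Thus $\sqrt{P(\xi)}\ge cb|\xi\wedge\zeta'_i|$ on $D_i$. By \eqref{perp}, $|w|\,\zeta_1'\odot\zeta_2'\in CE_0(P)$, and this matrix is within $C\rho'$ of $s$.

We have covered $E_{\rho'}(P)$ by the union of two symmetric convex sets $A$ and $A'$. If some $s_1\in E_{\rho'}(P)$ is outside $3A'$, then for every $s\in E_{\rho'}(P)\cap A'$ both $s_1$ and $(s+s_1)/2$ lie in $A$. So $E_{\rho'}(P)$ lies in $3A$ or in $3A'$.

(ii) Now \eqref{prod} holds with $w=y\zeta+O(\rho')$. If $|y||\xi\wedge\zeta|\ge C\rho'$, it gives $|y||\xi\wedge\zeta|^2\le C(\sqrt{P(\xi)}+\rho'^2)$. Multiply by $|y|\le C$ and take square roots.

(iii) Put $Y=P'-P$. By (ii) and Young's inequality,
\[
|Y(\xi)-Y(\zeta)|\le C\rho^4+C\rho^3P(\xi)^{1/4}\le C\rho^4+\tfrac12P(\xi).
\]
At a zero $\zeta'$ of $P'$ we have $Y(\zeta')=-P(\zeta')$. Hence $0\le Y(\zeta)\le C\rho^4$, and $|Y|\le C\rho^4+P/2$ on the sphere.
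\end{proof}

\subsection{Choosing a representation that moves slowly}
Let $\Gamma(P)=\max\{|s|:s\in E_t(P)\}$. Call a pair $(P,S)$ \emph{admissible} if $P\in\CC$, $|P|\le1$ and
\begin{equation}\label{adm}
S-S_t(P)\in C_1\min\big(1,\sqrt{\Gamma(P)/t}\big)\,E_t(P).
\end{equation}

\begin{proposition}\label{follow}
There is a constant $C_1$ such that the following holds. For every process $p$ in $\CC$ with $|p_j|\le1$ and $\Dr(p)\le1$, there is an adapted process $S$ such that all pairs $(p_j,S_j)$ are admissible and $\Va(S)\lap t^{-3}$.
\end{proposition}
\begin{proof}
Put $\bar p_j=p_j-(\min_\xi p_j)|\cdot|^4$. The minimum is concave and Lipschitz, so $\Dr(\bar p)\le C$. Each $\bar p_j$ has a zero $\zeta_j$.

Fix a large integer $k_0$ and put $\kappa=t^{-1/k_0}$. We pass through the levels $1,\kappa^{-1},\dots,t$, starting from the process $0\in V_1(\bar p_j,C)$. Let $\rho'=\kappa\rho$ be consecutive levels. Given an adapted $S'_j\in V_{\rho'}(\bar p_j,C')$, we construct an adapted $S_j\in V_\rho(\bar p_j,C)$ with
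\begin{equation}\label{rec}
\Va(S)\lap\kappa^2\big(\kappa\rho^{-3}+\Va(S')\big).
\end{equation}

\emph{Step 1: reduction to one scalar.} Consider pairs $(P,S')$ such that $P\in\CC$ has a zero and $S'\in V_{\rho'}(P,C')$. Represent such a pair by the point $X=(\rho'\rho^{-4}P,S')$. Let $I(X)$ be the interval of those $y$ such that, for every zero $\zeta$ of $P$,
\begin{equation}\label{interval}
y\zeta\zeta\in C''(E_{\rho'}(P)+\Ba),\qquad S'+y\zeta\zeta\in V_\rho(P,C'')+C''\Ba .
\end{equation}
We claim that, for a large constant $C''$, these intervals are nonempty and
\begin{equation}\label{two}
\dist(I(X),I(\tilde X))\le C|X-\tilde X| .
\end{equation}
Choose $S^*$ with $[P,S^*]\ge0$, and a zero $\zeta$. In the first case of Lemma~\ref{geom}(i), put $y(X)=0$. Otherwise put $y(X)=\tr(S^*-S')$, so that $S^*-S'=y(X)\zeta\zeta+O(\rho')$. In both cases $y(X)\in I(X)$. The choice of the zero is immaterial by Lemma~\ref{geom}(ii).

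Let $\tilde X$ represent $(\tilde P,\tilde S')$. We may assume $|y(X)|\ge|y(\tilde X)|$. If $|P-\tilde P|\ge|y(X)|\rho^4/\rho'$, then $|y(X)-y(\tilde X)|\le2|X-\tilde X|$.

Otherwise $P$ is in the second case of (i), and $P,\tilde P$ are $\rho$-close by (iii). Hence $S^*\in V_\rho(\tilde P,C)$ and $\tilde S'\in V_{\rho'}(P,C)$. It follows that $S^*-\tilde S'=\tilde y\zeta\zeta+O(\rho')$, where $\tilde y=\tr(S^*-\tilde S')$. At each zero of $\tilde P$ we have $P\le C\rho^4$, so by (ii) we may replace $\zeta$ by that zero. Thus $\tilde y\in I(\tilde X)$, and $|\tilde y-y(X)|\le C|S'-\tilde S'|$. This proves \eqref{two}.

It follows that $f(X)=\sup_{\tilde X}(\min I(\tilde X)-C|X-\tilde X|)$ is a $C$-Lipschitz function on the whole space with $f(X)\in I(X)$. It is semialgebraic of bounded complexity, by quantifier elimination. Let $X_j$ represent $(\bar p_j,S_j')$. Apply Lemma~\ref{dc} on a ball of radius $C\rho'\rho^{-4}=C\kappa\rho^{-3}$, and then \eqref{breg}. We obtain an adapted process $z$ with
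\[
|z_j-f(X_j)|\le\rho',\qquad|z_j|\le C,\qquad\Dr(z)\lap\kappa\rho^{-3}+\Va(S').
\]

\emph{Step 2: following the scalar.} Start with $y_1=z_1$. Put $y_j=z_j$ if $|z_j-y_{j-1}|>\kappa^{-2}(|y_{j-1}|+\rho')$, and $y_j=y_{j-1}$ otherwise. Apply \eqref{breg} to $z$ at the times of change, with the even function $\Phi$ given by $\Phi''(y)=(|y|+\rho')^{-1}$. Here $|\Phi'|\le C\log n$, and each summand is at least $c\kappa^{-2}$ times the size of the change. So $\Va(y)$ is bounded by the right side of \eqref{rec}.

We have $|y_j-f(X_j)|\le C(\kappa^{-2}|f(X_j)|+\rho')$ and $\kappa^{-2}E_{\rho'}\subset E_\rho$. Hence $y_j$ satisfies \eqref{interval} for $X_j$, with a larger constant.

\emph{Step 3: following the matrix.} Define reset times as follows. The first is $1$, and the reset after $a$ is the first $b$ with $m_\rho(\bar p_a,\bar p_b)>1/2$. By \eqref{count}, their expected number is at most $C\rho^{-4}$. At a reset $a$ choose
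\[
S_a=S_a'+y_a\zeta_a\zeta_a+O(\rho')\in V_\rho(\bar p_a,C),
\]
and keep this value until the next reset. Then $S_j\in V_\rho(\bar p_j,C)$ at all times. For consecutive resets $a<b$, Lemma~\ref{geom}(ii) gives
\[
|y_b|\,|\zeta_b\zeta_b-\zeta_a\zeta_a|\le C\big(\rho'+\bar p_b(\zeta_a)^{1/4}\big)\le C\big(\rho'+\rho^{-3}\bar p_b(\zeta_a)\big).
\]
Since $\bar p_b(\zeta_a)=(\bar p_b-\bar p_a)(\zeta_a)$, the expected sum of these values is at most $\Dr(\bar p)$. Therefore $\Va(S)\le\Va(S')+\Va(y)+C\kappa\rho^{-3}$, which proves \eqref{rec}.

By induction, $\Va(S)\lap\kappa^3\rho^{-3}$ at level $\rho$. Since $k_0$ is arbitrary, the last level gives a process $S^\circ$ with $\Va(S^\circ)\lap t^{-3}$. It satisfies $S_j^\circ\in V_t(p_j,C)$, because $\bar p_j\le p_j$ and $|p_j-\bar p_j|\le C\min_\xi p_j$.

\emph{Step 4: small values of $\Gamma$.} Divide time into epochs by the reset rule of Step 3, applied to $p$ at level $t$. Within an epoch, $\Gamma(p_j)$ is comparable to its initial value $\Gamma$. If $\Gamma\ge t$, use $S=S^\circ$.

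If $\Gamma<t$, use $S_j=S_t(p_a)$. Here $a$ is set at the start of the epoch and is updated to the current time $j$ whenever $m_t(p_a,p_j)>\sqrt{\Gamma/t}$. By \eqref{Slip} the pair is admissible. An update within the epoch has size $m\le C$ and changes $S$ by at most $C\Gamma m\le Ctm^2$. Also $|S_j-S_j^\circ|\le Ct$ throughout. By \eqref{count}, these updates and the changes of epoch add at most $Ct\cdot t^{-4}$ to the variation.
\end{proof}

\section{Computing the correction at one scale}\label{sec:one}

A change of metric with Fourier coefficient $A$ may be modified by $\xi\odot w$, since this amounts to a reparametrization. We now choose $w$ so that $[P,S](\xi\xi,\cdot)$ nearly annihilates the result.

A \emph{box} is a matrix $T$, with $|T^{-1}|\le n^C$, that maps $[-1,1]^2\times\{1\}$ onto a parallelogram in a bounded part of one of the planes $\xi_i=1$. All symbols are homogeneous with respect to nonzero real scalars. A symbol $\mathsf m$ is \emph{adapted to $T$ with size $s$} if it is supported in the double cone over this parallelogram and $z\mapsto\mathsf m(T(z,1))$ has $C^4$ norm at most $s$. For symbols $w(\xi):\Sy\to\R^3$, we impose this condition on $T^{-1}w$.

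The $L^1$ norm of a convolution kernel is unchanged by linear changes of the frequency variable. So an adapted symbol of degree $k$ acts on bounded functions with spectrum in $|\xi|\asymp\la$ with norm at most $Cs\la^k$.

\begin{proposition}\label{response}
Let $(P,S)$ be admissible. There are at most $n^C$ symbols $w_a$ of degree $-1$, adapted to boxes $T_a$ with sizes $s_a$, such that
\[
\sum_as_a\sqrt{\mathsf p_a}\lap t^{-1/2},\qquad\text{where }\mathsf p_a=t^4+|P\circ T_a|,
\]
and such that the remainder
\[
A\mapsto[P,S]\Big(\xi\xi,\ A-\sum_a\xi\odot w_a(\xi)A\Big)
\]
is a sum of adapted symbols of total size $\lap t^2$.
\end{proposition}
\begin{proof}
Put $G=[P,S]$. Write $G_t(P)=|\Q|^2$ with $\Q:\Sy\to\R^6$ linear, and abbreviate $\Q(\xi\xi)$ to $\Q(\xi)$. By \eqref{adm}, the matrix $s=S-S_t(P)$ lies in $\sigma E_t(P)$, where $\sigma=C_1\min(1,\sqrt{\Gamma(P)/t})$. We have
\begin{equation}\label{expand}
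G(\xi\xi,A)=\Q(\xi)\cdot\Q(A)+\langle s,\xi\xi\times A\rangle-t^4[\,|\cdot|^4,0](\xi\xi,A).
\end{equation}
In particular $|G(\xi\xi,\cdot)|\le C|\Q(\xi)|$ when $|\xi|\asymp1$.

Let $K$ be a small positive power of $n$, and put $\eta=K^{-12}$. In this proof the exponents in $K^C$ are absolute. We treat $\chi\,G(\xi\xi,\cdot)$ recursively, where $\chi$ is a cutoff supported in a box $T$ whose $k$th derivatives in $z$ are $O(K^k)$. We start from a partition of unity on the three coordinate charts.

After a rotation of $\R^6$, the singular value decomposition gives
\[
\Q(T(z,1))=(\la_1Q_1(z),\dots,\la_6Q_6(z)),\qquad\la_1\ge\dots\ge\la_6\ge0.
\]
Here the $Q_i$ are orthonormal quadratic polynomials, which we also view as matrices. Note that $\la_1^2\asymp t^4+|P\circ T|$. If $\la_1\le\eta^{-4}t^2$, put $\chi\,G(\xi\xi,\cdot)$ into the remainder and stop. Otherwise proceed as follows.

\emph{Step 1: smaller boxes.} Let $Z$ be the set of $z\in[-1,1]^2$ with $|\Q|\le\eta\la_1$. If $|\det Q_1|\ge\eta$, require in addition that $|Q_2(z)|\le\eta$.

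Some singular matrix of norm $\asymp1$ defines a polynomial that is $O(\sqrt\eta)$ on $Z$. Indeed, if $|\det Q_1|<\eta$, take the singular matrix nearest to $Q_1$. Otherwise take a singular member of the pencil spanned by $Q_1,Q_2$, which exists because the determinant has odd degree. A singular form is a product of two linear forms or, up to sign, a sum of two squares. Hence $Z$ lies in two strips of width $CK^{-3}$.

If $|\Q|\le\la_1/K$ on the central segment of a strip, enclose the strip in a rectangle of width $C/K$. If not, some component of $\Q/\la_1$ restricts to this segment as a quadratic of norm at least $c/K$, and it is $O(K^{-3})$ at the projections of the points of $Z$ in the strip. Those points are then covered by two squares of side $C/K$.

We obtain at most four new boxes, and $|\Q|\le C\la_1/K$ on each. Using cutoffs that are smooth at scale $1/K$, pass the part of $\chi$ near $Z$ to these boxes. Since $\la_1$ decreases by a factor $K/C$ in each generation, the recursion has bounded depth and uses boundedly many boxes.

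Split what is left of $\chi$ smoothly as $\chi'+\chi''$, so that $|\Q|\ge\eta^3\la_1/2$ on the support of $\chi'$ and $|\Q|\le\eta^3\la_1$ on the support of $\chi''$.

\emph{Step 2: the part where $\Q$ is large.} On the support of $\chi'$ we have $P\asymp|\Q|^2$. Take
\[
w(\xi)A=\chi'\,\xi\,G(\xi\xi,A)/P(\xi).
\]
This cancels $\chi'G(\xi\xi,\cdot)$ exactly. Its size is $K^C/\la_1$, so it contributes $K^C$ to $\sum s_a\sqrt{\mathsf p_a}$.

\emph{Step 3: the part near a conic.} Suppose that $\chi''\ne0$. Then $|\det Q_1|\ge\eta$. On the support of $\chi''$ we have $|Q_2|\ge\eta$ and $|Q_1|\le\eta^3$, hence $|\nabla_zQ_1|\ge c\eta$.

Put $r=\la_2/\la_1$. Split $\Q=(\Q^1,\Q')$ into its first component and the rest, and let $\nu\le C$ be the norm of $\Q':\Sy\to\R^5$. Let $\theta\ge\theta'$ be the length and width of the parallelogram. The smallest singular value of $Q_1$ and the norm of its upper left $2\times2$ block are both at least $c\eta$. Since $\la_1Q_1=T^*\Q^1T$ and $|T^{-1}|\asymp1/\theta'$, this gives
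\begin{equation}\label{nu}
\la_1\le K^C\min(\theta',\theta^2),\qquad\nu\le C\la_2/\theta'^2\le K^Cr^2/\la_2 .
\end{equation}

The conic $Q_1=0$ has an arc of length $c\eta$ in $[-2,2]^2$, and $|\Q|\le C\la_2$ on it. Since $|\det Q_1|\ge\eta$, the arc is not within $K^{-C}$ of a line. Its image under $T$ therefore contains three points $\xi_1,\xi_2,\xi_3$ at mutual distances at least $K^{-C}\theta$.

Let $s'\in E_t(P)$. By \eqref{perp}, $s'=\xi_1\odot v+O(\la_2)$, where $|\xi_i\wedge v|\le K^C\la_2/\theta$ for $i=2,3$. Thus $|v|\le K^C\la_2/\theta^2$, and $|\xi\wedge v|\le K^C\la_2/\theta$ throughout the box. We conclude that
\begin{equation}\label{Gam}
\Gamma(P)\le K^Cr,\qquad|s\times\xi\xi|\le K^C\sigma\la_2\ \text{ on the box}.
\end{equation}

At $\xi=T\hat z$, where $\hat z=(z,1)$, define
\[
w_0(\xi)A=\chi''\,\Q^1(A)\,\frac{TQ_1\hat z}{\la_1|Q_1\hat z|^2}.
\]
This symbol has size $K^C/\la_1$, and $\Q^1(\xi\odot w_0A)=\chi''\Q^1(A)$. Apply \eqref{expand} to $\chi''A-\xi\odot w_0A$. The last term has size at most $K^Ct^2$ and goes into the remainder. What is left is
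\[
\mathsf m(\xi)A=\Q'(\xi)\cdot\Q'(\chi''A-\xi\odot w_0A)+\chi''\langle s,\xi\xi\times A\rangle,
\]
which has size $K^C\la_2(\nu+r+\sigma)$. If $\la_2\le\eta^{-2}t^2$, it also goes into the remainder.

Otherwise $P\asymp|\Q|^2$ on the support of $\mathsf m$, and $\xi\,\mathsf m/P$ cancels $\mathsf m$ exactly. Split this last symbol smoothly according to the dyadic size $r'\ge r$ of $\max(|Q_1|,r)$, and then along a grid of side $\sqrt{r'}$. For each $r'$ there are at most $K^Cr'^{-1/2}$ pieces, since $|\nabla Q_1|\ge c\eta$ on their supports.

By Taylor's formula, a piece containing $z_0$ lies in a rectangle on which $|z-z_0|\le C\sqrt{r'}$ and $|\nabla Q_1(z_0)\cdot(z-z_0)|\le Cr'$. On that rectangle $|\Q|\le Cr'\la_1$, and on the piece $|\Q|\ge c\eta r'\la_1$. So the piece is adapted to the corresponding box with size $K^C\la_2(\nu+r+\sigma)/(r'\la_1)^2$. All the pieces together contribute at most
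\[
K^C(\nu+r+\sigma)\sum_{r'}r\,r'^{-3/2}\le K^C(\nu+r+\sigma)\,r^{-1/2}
\]
to $\sum s_a\sqrt{\mathsf p_a}$. By \eqref{nu} and $\la_2\ge t^2$, we have $\nu\le C\nu^{1/4}\le K^C\sqrt{r/t}$. By \eqref{Gam}, $\sigma\le K^C\sqrt{r/t}$. The contribution is therefore at most $K^Ct^{-1/2}$.
\end{proof}

\section{Combining the scales by duality}\label{sec:dual}

Let $h:\T^3\to\Sy$ be smooth, with Littlewood--Paley decomposition $h=\sum_{l\ge0}h_l$. Assume that, for a small absolute constant $c_0$,
\begin{equation}\label{hyp}
|h_l|\le c_04^{-l},\qquad|\RR h|\le1 .
\end{equation}
Let $B=n^{C_0}$. The constant $C_0$ is chosen last, and no exponent in an expression $n^C$ depends on it. For $1\le j\le n$ put
\[
h^{(j)}=\sum_{B^{j+2}\le2^l<B^{j+3}}h_l .
\]
Each block has $O(\log n)$ terms. The partial sums of $\RR h^{(j)}$ are bounded, being differences of smooth frequency truncations of $\RR h$.

\subsection{Plans}
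An admissible pair $(P,S)$ determines a list of \emph{packets} $(\gamma,X)$ for each block. For every $l$ in the block we take $(h_l,0)$, with $T=I$ and $s=1$. For every such $l$ and every symbol $w$ of Proposition~\ref{response}, we take the real fields given by
\[
\hat\gamma=-\xi\odot w\hat h_l,\qquad\hat X=w\hat h_l/2i,
\]
with the box $T$ and the size $s$ of $w$. From now on $a$ indexes packets. We have
\begin{equation}\label{sumpack}
\sum_a(\gamma_a+2\sym\nabla X_a)=h^{(j)},\qquad\sum_a\RR\gamma_a=\RR h^{(j)}.
\end{equation}
Each packet has the form
\begin{equation}\label{packet}
\gamma(x)=s4^{-l}\,T\gamma'(2^lT^*x)T^*,\qquad X(x)=s8^{-l}\,TX'(2^lT^*x),
\end{equation}
where $\gamma'$ and $X'$ are bounded by $C$ and have spectrum in a fixed ball.

Enlarging the sizes slightly, we may assume $s_a\ge n^{-C}$. Put
\[
\Sigma=\sum_as_a\sqrt{\mathsf p_a}\lap t^{-1/2},\qquad
\omega_a=s_a\sqrt{\mathsf p_a}/\Sigma,\qquad
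\mu_a=\int_{S^2}(T_a\zeta)^{\otimes4}\,d\zeta,
\]
and define the tensor field
\[
d_j=\sum_a\QQ\gamma_a+t^3\sum_a\frac{s_a^2}{\omega_a}\,\mu_a .
\]
This will be the change in $q$ caused by the block. The second sum makes room for the quadratic terms.

For any quartic $Y$, \eqref{packet} gives $|\langle Y,\QQ\gamma_a\rangle|\le Cs_a|Y\circ T_a|$, and $|\langle Y,\mu_a\rangle|\le C|Y\circ T_a|$. Hence $|d_j|\lap t^{-5/2}$. For a quartic $P'$, write $H=H(P,P')$, so that $|(P'-P)\circ T_a|\le CH\sqrt{\mathsf p_a}$. Then $P'-P$ pairs with the first sum in $d_j$ to at most $C\Sigma H$, and $P'$ pairs with the second to at most $Ct^3\Sigma^2(1+H/t^2)$. With the remainder estimate of Proposition~\ref{response}, we obtain at every point
\begin{equation}\label{plan}
\langle P',d_j\rangle+\langle S,\RR h^{(j)}\rangle\lap t^2+t^{-1/2}H(P,P').
\end{equation}

Fix an $n^{-2}$-net in the set of admissible pairs, and call its $n^C$ elements \emph{plans}. Write $d_j^\alpha$ for the field of the plan $\alpha$. For every admissible $(P,S)$, \eqref{plan} remains true with the field of a nearest plan.

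\subsection{Choosing among the plans}
Let $Z_j=\sum_{i\ge j}B^{-i}N_i$, where the $N_i$ are independent standard Gaussian vectors. Call a function on $\T^3$ a \emph{$j$-average} if it has the form $x\mapsto\E f(x+Z_j)$ with $f$ bounded and measurable.

\begin{proposition}\label{linear}
For $1\le j\le n$ there are $j$-averages $(\pi_{j\alpha})_\alpha$ of probability vectors, with $\pi_{j\alpha}\ge n^{-C}$, and $j$-averages $\tau_j$ of $\CC^*$-valued functions, such that
\[
q_j:=\sum_{i\le j}\Big(\sum_\alpha\pi_{i\alpha}d_i^\alpha+\tau_i\Big)
\]
satisfies $|q_j|\lap t^{-3}$ everywhere, for every $j$.
\end{proposition}
\begin{proof}
The lower bound on $\pi_{j\alpha}$ can be arranged at the end, by mixing with a small multiple of the uniform vector. The possible sequences $(q_j)$ form a convex set of continuous functions on $\{1,\dots,n\}\times\T^3$. A functional of norm one on this space has the form $\E\langle F,q_J(x)\rangle$, where $(J,x)$ is random and $F=F(J,x)$ is a quartic of norm one. By the Hahn--Banach theorem, it suffices to make each such functional $\lap t^{-3}$.

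Take the $Z_j$ independent of $(J,x)$. Put $x_j=x+Z_j$, let $\mathcal F_j$ be generated by $x_1,\dots,x_j$, and define
\[
p_j=\E(F1_{J\ge j}\mid\mathcal F_j).
\]
Given $x_j$, the earlier points are independent of $(J,x)$. So $p_j$ is a function of $x_j$. Also $|p_j|\le1$ and $\Dr(p)\le\sum_j\mathbb P(J=j)=1$.

Suppose that $p_j(\xi)<0$ with positive probability, for some $j$ and $\xi$. Let $\tau_j$ be the $j$-average of a large multiple of $1_{p_j(\xi)<0}\,\xi^{\otimes4}$. This makes the functional as negative as we like. We may therefore assume that $p_j\in\CC$, and we take $\tau_j=0$.

Let $S_j$ be given by Proposition~\ref{follow}, and let $\alpha_j$ be a plan nearest to $(p_j,S_j)$. Let $\pi_{j\alpha}$ be the $j$-average of $\mathbb P(\alpha_j=\alpha\mid x_j)$. The functional then equals
\[
\sum_j\E\langle F1_{J\ge j},d_j^{\alpha_j}(x)\rangle .
\]
The fields $d_j^\alpha$ and $\RR h^{(j)}$ are $n^CB^{j+3}$-Lipschitz. Interchanging $x$ and $x_{j+4}$ in them costs $n^C/B$ in expectation. Replacing $1_{J\ge j}$ by $1_{J\ge j+4}$ costs at most $4\sup|d_j^\alpha|\lap t^{-5/2}$ in total. After these changes the $j$th term is $\E\langle p_{j+4},d_j^{\alpha_j}(x_{j+4})\rangle$. By \eqref{plan}, the functional is
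\[
\lap t^{-5/2}+nt^2+t^{-1/2}\,\E\sum_jH(p_j,p_{j+4})+\E\Big|\sum_j\langle S_j,\RR h^{(j)}(x)\rangle\Big| .
\]
Summation by parts bounds the last term by $C(1+\Va(S))\lap t^{-3}$. Lemma~\ref{moves} and the identities $nt^2=t^{-1/2}\sqrt n=t^{-3}$ bound the others.
\end{proof}

\section{The output manifold}\label{sec:out}

\subsection{Constructing the map in a chart}
\begin{proposition}\label{local}
Let $\eps\in(0,1)$, let $n\ge n_0(\eps)$, and let $h$ satisfy \eqref{hyp}. There is a smooth Hilbert-valued map $u$ on $\R^3$ with
\[
|du^2-I-h|\le2^{-n},\qquad|\nabla^2u|^2\le Cn^{3/5+\eps}.
\]
\end{proposition}
\begin{proof}
Put $\Lambda=n^{3/5+\eps}$. By Proposition~\ref{linear} we may assume $|q_j|=o(\Lambda)$. Let $u_0(x)=(20\Lambda)^{-1/2}v_0(\sqrt\Lambda x)$, with $v_0$ as in Lemma~\ref{nash}, and put $u_j=u_0$ for $j<0$. We construct $u_1,\dots,u_n$ with the following properties.
\begin{enumerate}
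\item[(I1)] $du_j^2=\frac14I+\sum_{i\le j}h^{(i)}+e_j$, where $\|e_j\|_{C^2}\le j/n^2$.
\item[(I2)] $|q(u_j)-q(u_0)-q_j|\le Cj/n$.
\item[(I3)] $\nabla^2(u_j-u_{j-1})$ extends holomorphically to $|\mathrm{Im}\,x|<B^{-j-5}$, with bound $n^C$.
\end{enumerate}
An error is \emph{negligible} if it is $O(n^CB^{-1/2})$, in $C^2$ for the metric and in $C^0$ for $q$.

\emph{The target space.} Let $(b_i)_{i\in\mathbb Z}$ be independent fair bits. Let $\delta_j=32$ if $b_j=1$ and $b_{j-1}=\dots=b_{j-4}=0$, and let $\delta_j=0$ otherwise. Our maps take values in the space of square integrable functions of the bits with values in an orthogonal sum $\bigoplus_{i\ge0}\mathcal H_i$ of infinite-dimensional Hilbert spaces. We place $u_0$ in $\mathcal H_0$ and put
\[
u_j=u_{j-1}+\delta_j\beta_j+y_j .
\]
Here $\beta_j$ will lie in the span of the derivatives of $u_{j-5}$, and $y_j$ will take nonrandom values in $\mathcal H_j$.

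The variable $\delta_j$ has mean $1$, is independent of $u_{j-5}$, and satisfies $\delta_j\delta_i=0$ for $j-5<i<j$. So the new terms in $du_j^2$ and $q(u_j)$ are of three kinds: the cross terms of $\beta_j$ with $u_{j-5}$, $32$ times the quadratic terms of $\beta_j$, and the quadratic terms of $y_j$.

\emph{The cross terms.} Put $\bar u=u_{j-5}$. By (I1), (I2) and \eqref{gauss}, the Gram matrix of $(\nabla\bar u,\Lambda^{-1/2}\nabla^2\bar u)$ is within $o(1)$ of that of $u_0$, which is a fixed positive definite matrix. Here we use that the products $\langle\nabla\bar u,\nabla^2\bar u\rangle$ are combinations of first derivatives of $d\bar u^2$. By (I3) and Cauchy's estimate, the dual frame is holomorphic and bounded on $|\mathrm{Im}\,x|<B^{-j-1/2}$.

Let $a$ range over the packets of all plans $\alpha$ in block $j$. Define $\beta_a$, in the span of the first and second derivatives of $\bar u$, by
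\[
\langle\beta_a,\nabla\bar u\rangle=X_a/\omega_a,\qquad\langle\beta_a,\nabla^2\bar u\rangle=-\gamma_a/(2\omega_a).
\]
For a packet $a$ of the plan $\alpha$, put $\varpi_a=\pi_{j\alpha}\omega_a$. These weights add up to $1$. Define $\beta_j=\sum_a\varpi_a\beta_a$. By \eqref{sumpack},
\begin{align*}
2\sym\langle\nabla\beta_j,\nabla\bar u\rangle
&=2\sym\nabla\langle\beta_j,\nabla\bar u\rangle-2\langle\beta_j,\nabla^2\bar u\rangle\\
&=h^{(j)}+2\sum_a\nabla\pi_{j\alpha}\odot X_a .
\end{align*}
The last sum is negligible. The packets have frequency at least $cB^{j+2}$, whereas each derivative of the weights or of the frame costs at most $CB^{j+1/2}$. Hence, up to a negligible error,
\[
2\sym\langle\nabla^2\beta_j,\nabla^2\bar u\rangle=\sum_a\pi_{j\alpha}\QQ\gamma_a .
\]

\emph{The quadratic terms.} By \eqref{packet} and the bounds on the frame,
\[
\beta_a(x)=A_a4^{-l}\beta_a'(2^lT_a^*x),\qquad A_a=\frac{Cs_a}{\omega_a\sqrt\Lambda},
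\]
where $\beta'_a$ has as many bounded derivatives as we need. Apply Lemma~\ref{nash} to $-d\beta_a'^2$ and rescale. This gives a map $v_a$ of the same form, with ten bounded derivatives, such that $d\beta_a^2+dv_a^2$ is a constant matrix of norm at most $n^C4^{-l}$. Put
\[
y'=\bigoplus_a\sqrt{32\varpi_a}\,\big((\beta_a-\beta_j)\oplus v_a\big).
\]
If the weights were constant, the variance identity would give
\begin{align}
32\,d\beta_j^2+dy'^2&=32\sum_a\varpi_a(d\beta_a^2+dv_a^2),\label{var1}\\
32\,q(\beta_j)+q(y')&=32\sum_a\varpi_a(q(\beta_a)+q(v_a)).\label{var2}
\end{align}
In the relevant norms, each omitted term carries at most four derivatives, at least one of them on a weight. Such a term is at most $n^CB^{j}B^{j+3}/B^{2j+4}$, so it is negligible. The right side of \eqref{var1} is negligible too.

For $P\in\CC$ we have $|P\circ T_a|\le C\langle P,\mu_a\rangle$. Therefore
\[
|\langle P,q(\beta_a)+q(v_a)\rangle|\le CA_a^2\langle P,\mu_a\rangle.
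\]
Since $t^3\Lambda\to\infty$, the field
\[
\tau^\sharp=\tau_j+\sum_a\varpi_a\Big(t^3\frac{s_a^2}{\omega_a^2}\mu_a-32q(\beta_a)-32q(v_a)\Big)
\]
takes values in $\CC^*$. It satisfies $|\nabla^k\tau^\sharp|\le n^CB^{(j+3)k}$ for $k\le8$. For the term $\tau_j$ this holds because $|\tau_j|\le n^C$ and $\tau_j$ is a Gaussian average of a function with values in the pointed cone $\CC^*$.

\emph{The twist.} Take a $1/n$-net $\{\sum_i\xi_{bi}^{\otimes4}\}_b$ in the relevant bounded part of $\CC^*$, and a subordinate smooth partition $\sum_b\phi_b^2=1$. With $\la=B^{j+4}$, put
\[
y''=\bigoplus_{b,i}\phi_b(\tau^\sharp(x))\,\la^{-2}e^{\sqrt{-1}\,\la\xi_{bi}\cdot x}.
\]
Then $q(y'')=\tau^\sharp+O(1/n)$. The metric $dy''^2$ is a sum of terms $\la^{-2}\phi_b^2\xi_{bi}\xi_{bi}$ and $\la^{-4}d(\phi_b\circ\tau^\sharp)^2$, so it is negligible.

Let $y=y'\oplus y''$, placed isometrically in $\mathcal H_j$, and let $y_j$ be its smooth frequency truncation at $B^{j+5}$. We have $|\nabla y|\le n^CB^{-j-2}$ and $|\nabla^ky|\le n^CB^{(j+4)(k-2)}$ for $2\le k\le8$. Hence
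\[
|\nabla^k(y-y_j)|\le n^CB^{-6}B^{(j+5)(k-2)}\qquad(k\le3),
\]
and the truncation has a negligible effect.

Adding the contributions proves (I1) and (I2), once $C_0$ is large. Property (I3) holds for $y_j$ because it is band-limited. It holds for $\beta_j$ because the packets are band-limited, and the weights and the frame are holomorphic and bounded on a much wider strip.

\emph{The remaining scales.} By (I2), $|\nabla^2u_n|^2\le C\Lambda$. Apply \eqref{onescale} to the $O(\log n)$ pieces $h_l$ with $2^l<B^3$. Apply it also to the first $n$ Littlewood--Paley pieces of $-e_n$, for which $a=C/n$. Take the direct sum of $u_n$ with these maps. This adds $O(\log n)$ to $|\nabla^2u|^2$. Apart from the desired terms, it adds a constant multiple of $I$ to the metric, which is at most $\frac34I$ because $c_0$ is small. A linear summand brings the constant part to $I$. The omitted high frequencies of $h$ and $e_n$ total $O(4^{-n})$.
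\end{proof}

\subsection{Gluing the charts and bounding the reach}
\begin{proof}[Proof of Theorem~\ref{main}(a)]
We use the standard harmonic coordinate estimates \cite{JK,And}. Under bounds on curvature and injectivity radius, balls of a definite radius carry harmonic coordinates in which the metric is bounded in $C^1$ and $W^{2,4}$, and in which $g^{ik}\partial_i\partial_kg$ and $\RR g$ are bounded.

Normalize the metric to be $I$ at the center, dilate by a large absolute constant, and cut off $g-I$ outside the unit ball. We obtain a periodic $h$ for which $\|h\|_{C^1}$, $\|h\|_{W^{2,4}}$, $|g^{ik}\partial_i\partial_kh|$ and $|\RR h|$ are as small as we wish. For any $x_0$,
\[
g^{ik}(x_0)\partial_i\partial_kh=g^{ik}\partial_i\partial_kh+O(|x-x_0|\,|\nabla^2h|).
\]
Inverting the constant coefficient operator on the $l$th dyadic annulus and using H\"older's inequality gives $|h_l(x_0)|\le c_04^{-l}$. Thus \eqref{hyp} holds.

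Every metric $g'$ on $M$ with $g/2\le g'\le g$ and $|\mathrm{Sec}|\le2$ has injectivity radius at least $c$, by \cite{CGT}. So Proposition~\ref{local} applies to every such $g'$ on all balls of some absolute radius $r_0$.

Using harmonic charts for $g$, choose a smooth partition $\sum\chi_a^2=1$, of bounded overlap and subordinate to such balls. Choose also a smooth map $W$ into a Euclidean space with
\[
|W(x)-W(x')|\ge c\min(d_g(x,x'),1).
\]
For example, $W$ can list the cutoffs and the cut-off coordinate functions of a cover by charts. The first and second covariant derivatives of $\chi_a$ and $W$ are at most $C$. By the Gauss equation, for a small absolute constant $\varrho$ the metric
\[
g'=g-\varrho^2\Big(dW^2+\sum_ad\chi_a^2\Big)
\]
is of the kind just described. Let $u_a$ be the map that Proposition~\ref{local} gives for $g'$ near the support of $\chi_a$, and put
\[
U=\varrho W\oplus\bigoplus_a\varrho\chi_a\Theta(u_a/\varrho).
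\]
By \eqref{glue}, $|dU^2-g|\le C2^{-n}$. Also $|\nabla^2U|\le L:=Cn^{3/10+\eps}$. Take $n\asymp\log(1/\Delta)$ so large that $n\ge n_0(\eps)$ and the first error is at most $\Delta/2$. Since $M$ is compact, we can project the second summand onto a finite-dimensional subspace and keep the error below $\Delta$.

The map $U$ is an embedding, with $|U(x)-U(x')|\ge c\min(d_g(x,x'),1)$. Taylor's formula along a shortest geodesic shows that the distance from $U(x')$ to the tangent plane at $U(x)$ is at most $CL|U(x)-U(x')|^2$ when $d_g(x,x')\le1$. For other pairs this bound is immediate. Federer's criterion \cite[Theorem 4.18]{Fed} says that the reciprocal of the reach is the supremum of twice this distance divided by $|U(x)-U(x')|^2$. Hence $\reach(U(M))\ge c/L$.
\end{proof}

\section{Concluding remarks}
For three-manifolds with bounded curvature and injectivity radius bounded below, reproducing distances with accuracy $\Delta$ costs a factor $(\log(1/\Delta))^{3/10+o(1)}$ in the reach, in the worst case. So the conclusion of \cite{FILN}, a reach independent of the accuracy, has no counterpart for intrinsic distances in this class.

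We have not determined the factor hidden in the $o(1)$, and we have not bounded the ambient dimension or the cost of computing $U$. The proof of (a) depends on Hilbert's theorem, which fails for quartics in four or more variables.

\appendix
\section{Proof of Lemma~\ref{dc}}

Write $\|f\|_{dc}\le A$ if $f$ is a difference of two convex $A$-Lipschitz functions. We use two standard properties of such functions \cite{VZ} and two facts from semialgebraic geometry.

\begin{enumerate}
\item[(D1)] If $\Psi$ is defined on all of $\R^m$, then $\|\Psi(f_1,\dots,f_m)\|_{dc}\le C\|\Psi\|_{dc}\sum\|f_i\|_{dc}$.

\item[(D2)] If $f$ is continuous and equals one of $f_1,\dots,f_m$ at each point, then $\|f\|_{dc}\le Cm^2\max\|f_i\|_{dc}$.

To see this, choose a convex $\Phi$ with such a Lipschitz constant, for which all $\Phi+\min(f_i,f_j)$ are convex. On a line through $x$, there are $i,j$ and a sequence $z\to0$ along which $f(x+z)=f_i(x+z)$ and $f(x-z)=f_j(x-z)$. By continuity $f_i(x)=f_j(x)=f(x)$. So the upper symmetric second derivative of $f+\Phi$ is nonnegative everywhere, and $f+\Phi$ is convex.

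\item[(S1)] For each integer $p\ge2$ there is a closed nowhere dense semialgebraic set $Z$, of bounded complexity, off which the function $f$ of the lemma satisfies $|\nabla^pf(x)|\le C\dist(x,Z)^{1-p}$ (see \cite{KPaw}).

To construct $Z$, fix finitely many directions $v$ whose $p$th powers span the symmetric tensors. Remove the points near which $f$ is not $C^{p+1}$, and the boundaries of the sign sets of $\partial_v^if$ for $i\le p+1$. On a segment of length $2r$ in direction $v$ that avoids $Z$, the function $|\partial_v^pf|$ is monotone. The mean value theorem for differences then bounds it at the midpoint by $Cr^{1-p}$.

\item[(S2)] A nowhere dense semialgebraic set lies in finitely many graphs of Lipschitz semialgebraic functions over hyperplanes. Their number, Lipschitz constants and complexities are bounded in terms of the dimension and the complexity of the set. This follows from the decomposition into $L$-regular cells with parameters \cite{KPar}, together with McShane's extension formula.
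\end{enumerate}

We argue by induction on $k$, the case $k=0$ being trivial. We may assume that $\eta$ is small. Fix a large $p$ and put $\sigma=\eta^{1/p}$. Cover the set $Z$ of (S1) by graphs as in (S2), and add a hyperplane through the origin. In its own orthonormal coordinates the $i$th graph is $x_k=\zeta_i(x')$. Put $d_i(x)=x_k-\zeta_i(x')$.

For $x$ in the unit ball, choose $i$ minimizing $|d_i(x)|$. Then $|d_i(x)|\le C$ and $\dist(x,Z)\ge c|d_i(x)|$. If $|d_i(x)|\le\eta$, then $f(x)=f(x',\zeta_i(x'))+O(\eta)$.

Otherwise choose $a=\pm\eta(1+\sigma)^m$, with $m\ge0$ an integer, so that $|d_i(x)-a|\le w:=\sigma|a|$. Put
\[
g_l(x')=f(x',\zeta_i(x')+a+lw),\qquad0\le l<p.
\]
Let $L_l$ be the Lagrange polynomials for the nodes $0,\dots,p-1$. By (S1), interpolation in $x_k$ gives
\[
f(x)=g_0(x')+\sum_l\big(g_l(x')-g_0(x')\big)\,L_l\Big(\frac{d_i(x)-a}w\Big)+O(\eta).
\]
Since $|g_l-g_0|\le pw$, the $l$th term equals $w\Psi_l((g_l-g_0)/w,(d_i-a)/w)$ for a fixed function $\Psi_l\in C_c^\infty(\R^2)$. The quantity $\|w\Psi_l(\cdot/w)\|_{dc}$ is finite and independent of $w$.

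The functions $g_l$, $\zeta_i$ and $f(x',\zeta_i(x'))$ are Lipschitz and semialgebraic in $k-1$ variables, with bounded complexity. Replace them by the approximations given by the induction hypothesis, and use (D1). We obtain $m_0\le C\sigma^{-1}\log(1/\eta)$ functions, each with $\|\cdot\|_{dc}\le C\eta^{-1/p}$, such that at every point $f$ is within $\eta_1=C\eta$ of one of them.

Let $f_1\le\dots\le f_{m_0}$ be their pointwise increasing rearrangement. On the closed set where $|f-f_m|\le\eta_1$, define
\[
\tilde f=f_1+\sum_{i<m}(f_{i+1}-f_i-2\eta_1)_+ .
\]
These definitions agree on overlaps, so $\tilde f$ is continuous. Also $|\tilde f-f|\le2m_0\eta_1$. By (D1) and (D2), $\|\tilde f\|_{dc}\le Cm_0^5\eta^{-1/p}$. Since $m_0\le C\eta^{-2/p}$, the lemma follows on applying this with $\eta^2$ in place of $\eta$ and with $p$ large. \qed

\end{document}
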